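# Beyond One Step, Empowerment Needs Bellman Values as Large as the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Empowerment measures how much information an agent can write into its future state. Leibfried, Pascual-Díaz and Grau-Moya showed that cumulative one-step empowerment obeys a Bellman equation with one number per state, and offered it as a substitute for multi-step empowerment. We ask whether their principle extends to the multi-step quantity if values may be arbitrary bit strings and the answer may be approximate. With $S$ states, $A$ actions and a horizon logarithmic in $S$, we show that the value of a *single* state needs $\Omega(S^2A)$ bits for every constant additive error. Copying the whole transition table into each value is therefore optimal up to a factor $O(\log\log S)$. This holds for open-loop empowerment with deterministic backups, and for closed-loop empowerment even with randomized backups. Randomization does help for short open-loop horizons $k$, where we determine the optimal size to be $A^{k-1}$ up to logarithmic factors.

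## 1 Introduction

Dynamic programming works because the future of a state has a short summary. For reward maximization, one number per state suffices, and it can be computed from the numbers at the successor states.

Empowerment is the capacity of the channel from an agent's behavior over $k$ steps to the state it ends in [2]. The behavior may be an action sequence or, as in recent work, a feedback policy [3, 4, 5]. Leibfried et al. [1] brought empowerment into dynamic programming by setting $k=1$ and accumulating the one-step information over time. They argue from grid world examples that this retains the meaning of multi-step empowerment.

The natural improvement of their result would be a Bellman principle for multi-step empowerment itself, perhaps with vector values and some error. We determine how large such values must be. Our contributions are:

- a nearly tight bound of $S\min\{A^{k-1},SA\}$ bits for deterministic recursions for open-loop empowerment,
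- a nearly tight bound of $S^2A$ bits for randomized recursions for closed-loop empowerment, even if they only separate nearly powerless states from highly empowered ones,
- a randomized recursion for short open-loop horizons that saves a factor of about $S$, with a matching lower bound.

## 2 Background

### 2.1 Empowerment

An environment has a set $\mathcal S$ of $S\ge3$ states, a set $\mathcal A$ of $A\ge 2$ actions, and a transition table $\mathcal P$. We call each distribution $\mathcal P(\cdot|s,a)$ a *row* of $s$. Logarithms are natural. A channel $W=(W_u)$ is a family of distributions on $\mathcal S$. Its capacity $\operatorname{Cap}(W)$ is the largest mutual information between input and output.

The *open-loop empowerment* $E_k(s)$ is the capacity of the channel from action sequences in $\mathcal A^k$ to the state reached from $s$ after $k$ steps. This is Equation (2) of [1]. The *closed-loop empowerment* $F_k(s)$ is defined in the same way, with deterministic history-dependent policies as inputs. Randomized policies are mixtures of these and do not change the capacity.

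We use three standard facts [6].

**Proposition 1** *(Capacity Bounds).*

*(a) $\operatorname{Cap}(W)=\min_Q\max_u D(W_u\|Q)$.*

*(b) If $q$ equally likely inputs can be decoded with error probability at most $\eta$, then $\operatorname{Cap}(W)\ge(1-\eta)\log q-\log2$.*

*(c) Moving every $W_u$ by at most $\theta$ in total variation changes the capacity by at most $\omega(\theta):=2\theta\log S+4\sqrt\theta$.*

Part (b) is Fano's inequality. Part (c) follows by applying it to an optimal coupling, once for the output entropy and once for the conditional entropy.

### 2.2 The Empowered Bellman Equation

For rewards $\mathcal R$, weights $\alpha,\beta\geq0$ and a discount $\gamma<1$, it is shown in [1] that

$$V^\star(s)=\max_{\pi}\Big\{\beta\, I_\pi(a;s'|s)+\mathbb E_{\pi,\mathcal P}\big[\alpha\mathcal R(s,a)+\gamma V^\star(s')\big]\Big\}\tag{1}$$

has a unique solution and that its right-hand side is a contraction. Cumulative one-step empowerment is the case $\alpha=0$, $\beta=1$. Our lower bounds need no rewards.

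## 3 Motivation: A Bellman Principle for More Than One Step

Equation (1) has two structural features. A value describes only what lies ahead of its state, and a backup consults only the successors. We keep these features and drop every other restriction.

**Definition 1** *(Bellman Principle). Fix $\mathcal S$, $\mathcal A$ and a target quantity such as $E_k$ or $F_k$. A Bellman principle of width $b$ and error $\Delta$ assigns, for every table $\mathcal P$, values $V(s)\in\{0,1\}^b$ and real estimates $\hat E(s)$ such that:*

1. *$V(s)$ is determined by $s$ and the rows of the states reachable from $s$, including $s$ itself;*
2. *$\hat E(s)$ is determined by $s$, its rows, and the values of its successors;*
3. *$\hat E(s)$ is within $\Delta$ of the target at $s$.*

*In a randomized principle, all states share a random seed independent of $\mathcal P$. Condition 3 must then hold with probability at least $2/3$ for each $\mathcal P$ and $s$.*

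This covers backward induction and value iteration with scalar, vector or distributional values of finite precision. Computing time is unlimited. Rounding $V^\star$ in Equation (1) gives cumulative one-step empowerment a principle of width $O\big(\log(2+\frac{\log A}{(1-\gamma)\Delta})\big)$.

Multi-step empowerment might seem to admit small values too. Under deterministic dynamics, $E_k=F_k$ is the logarithm of the number of states reachable in exactly $k$ steps, which Cohen's sketch [7] estimates with polylogarithmic width. We show that stochastic dynamics are very different.

## 4 The Width of Multi-Step Empowerment

We first summarize the results. The table gives the optimal width at error $\Delta=\log\log S+4$, up to factors polylogarithmic in $S$, $A$ and $k$, under the size conditions of the theorems.

| Target | Backups | Horizon | Optimal width | Theorems |
|---|---|---|---|---|
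| $E_k$ | deterministic | $k\ge2$ | $S\min\{A^{k-1},SA\}$ | 1, 2 |
| $F_k$ | deterministic or randomized | $k\ge3+\log_AS$ | $S^2A$ | 1, 3 |
| $E_k$ | randomized | $k\ge4S\log S$ | $S^2A$ | 1, 3 |
| $E_k$ | randomized | $2\le k\le2+\log_AS$ | $A^{k-1}$ | 4 |

The first three lines also hold for every constant error, where the upper and lower bounds differ by a factor $O(\log(k\log S))$.

### 4.1 Forwarding the Model

**Theorem 1** *(Upper Bound). Let $k\ge2$ and $0<\Delta\le1$, and put $\lambda=\log(k\log S/\Delta)$. There are deterministic Bellman principles of error $\Delta$ with width $O(\lambda S^2A)$ for $F_k$ and $O(\lambda S\min\{A^{k-1},SA\})$ for $E_k$.*

**Proof.** Let $\theta=(\Delta/(6\log S))^2/k$. Any distribution on $\mathcal S$ can be rounded to multiples of $1/\lceil S/\theta\rceil$ with total variation error at most $\theta$, without enlarging its support. There are $\binom{\lceil S/\theta\rceil+S-1}{S-1}=2^{O(\lambda S)}$ rounded distributions.

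In the first scheme, a backup merges the state's own rounded rows with the lists of rounded rows held by its successors. After $k$ backups, the relevant part of the rounded table is available.

In the second scheme, for $E_k$ only, the value at stage $i\le k-1$ is the rounded $i$-step channel. A backup forms the next channel by averaging over successors.

In both schemes, every final distribution is known to within $k\theta$. Proposition 1(c) bounds the error by $\omega(k\theta)\le\Delta$. $\square$

### 4.2 Deterministic Backups

All our examples use the following gadget. Unused states are made absorbing and unreachable.

**Lemma 1** *(Selector). Let $J\ge1$ and $d=\max\{1,\lceil\log_AJ\rceil\}$. There is a gadget with one entry state, $d$ layers and at most $1+4J/A$ states, in which every sequence of $d$ actions picks one of $J$ options, and every option can be picked. The first $d-1$ transitions are deterministic. The last follows a row that can be prescribed freely for each option.*

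**Proof.** Give layer $i\in\{0,\dots,d-1\}$ exactly $\lceil J/A^{d-i}\rceil$ states, and regard the options as layer $d$. Each layer is at most $A$ times as large as the preceding one, so the state-action pairs of a layer can be mapped onto the next layer. For $1\le i<d$ we have $J/A^{d-i}>1$. These layers therefore contain at most $\sum_i2J/A^{d-i}\le4J/A$ states. $\square$

**Theorem 2** *(Deterministic Lower Bound). Let $\Delta>0$ and $q=\lceil e^{3\Delta+1}\rceil$. If $A^{k-1}\ge q$ and $S\ge8q^2$, every deterministic Bellman principle for $E_k$ with error $\Delta$ has width*

$$b\ge\frac{S\min\{A^{k-1},SA\}}{1024\,q^4}.$$

**Proof.** Put $n=\lfloor S/(2q)\rfloor$ and $N=\lfloor\min\{A^{k-1}/q,\ SA/(16q^2)\}\rfloor$. It suffices to rule out $b\le Nn/(8q)$.

The environment has absorbing outputs $[n]\times\mathbb Z_q$. Under every action, a root moves uniformly to one of $q$ selectors of identical shape, indexed by $j\in\mathbb Z_q$. Selector $j$ stores a list $x_j=(x_j^1,\dots,x_j^N)$ of words in $\mathbb Z_q^n$. Its option $(\ell,z)\in[N]\times\mathbb Z_q$ leads to

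$$\big(v,\ x_j^\ell(v)+j+z\big),\qquad v\text{ uniform in }[n].$$

This uses at most $1+(q+S/4)+S/2\le S$ states, and an output is reached within $k$ steps.

If all selectors store the same list $x$, averaging over $j$ makes the output uniform for every action sequence. Then $E_k(\text{root})=0$.

The value at the entry of selector $j$ depends only on $x_j$. By the pigeonhole principle, there is a set $T$ of lists, of density at least $2^{-qb}$, on which each of these $q$ value functions is constant. Since $T$ lies in the product of its $N$ projections, some projection $T_\ell\subseteq\mathbb Z_q^n$ has density at least $2^{-qb/N}\ge e^{-n/8}$.

Let $\bar d$ be the expected Hamming distance from a uniform word to $T_\ell$. The bounded differences inequality bounds the density of $T_\ell$ by $e^{-2\bar d^2/n}$, so $\bar d\le n/4$. Hence there is a word $y$ for which the distance from $y-j\mathbf 1$ to $T_\ell$, averaged over $j$, is at most $n/4$.

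Choose $x_j\in T$ so that $x_j^\ell$ is nearest to $y-j\mathbf 1$. In the resulting environment, subtracting $y(v)$ from the output symbol of option $(\ell,z)$ recovers $z$ with probability at least $3/4$. Therefore

$$E_k(\text{root})\ge\tfrac34\log q-\log2>2\Delta.$$

The root has the same rows and sees the same values as when all selectors store one list from $T$. It returns the same estimate in both cases, which is a contradiction. $\square$

### 4.3 Randomized Backups

Shared randomness defeats the previous example, since hashing reveals whether the lists are equal. Our main theorem shows that no hashing scheme helps once the agent can use feedback or a long action sequence.

**Theorem 3** *(Randomized Lower Bound). For every $\Delta>0$ there is $K=e^{O(1+\Delta)}$ such that the following hold when $S\ge K\log(SA)$.*

*(a) If $A^{k-2}\ge K$, every randomized Bellman principle for $F_k$ with error $\Delta$ has width at least $S\min\{A^{k-2},SA\}/K$.*

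*(b) If $k\ge4S\log S$, every randomized Bellman principle for $E_k$ with error $\Delta$ has width at least $S^2A/K$.*

*For any $0<\epsilon<L$, both statements also hold, with a constant $K(\epsilon,L)$, for principles that only distinguish empowerment at most $\epsilon$ from empowerment at least $L$.*

For example, two actions and $k=\lceil\log_2S\rceil+3$ force width $\Omega(S^2)$ at constant error. Allowing error $\theta\log S$ for a small constant $\theta$ still requires width $S^{2-O(\theta)}$.

**Proof Outline.** The successors of a root jointly store $N\approx SA$ words of length about $S$. The agent selects a word and edits it locally. If all words are random, no editing gives it appreciable control. If one word has a hidden structure, editing gives it a reliable channel. Proposition 2 shows that detecting the structure takes about $NS$ bits of communication. Proposition 3 establishes the gap in empowerment.

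**The planted words.** Fix a prime $q$ and integers $3\le r\le q$, $t\ge2$ and $m\ge1$. Put

$$n=rm,\qquad M=tm,\qquad\delta=(9r)^{-6}t^{-2}.$$

There are $M$ *blocks* $p\in\mathbb Z_M$, divided into $t$ *groups* of $m$ blocks. Block $p$ has $r$ *slots* $(p,i)$, $i\in[r]$. A *word* $c$ assigns a symbol $c_p(i)\in\mathbb F_q$ to every slot. A *wiring* $\sigma$ maps the slots to $[n]$ and is a bijection on each group. Let

$$\mathcal C=\{(u+u'i)_{i\in[r]}:u,u'\in\mathbb F_q\}.$$

This linear code contains $\mathbf 1$, and any two coordinates of a uniform codeword are independent and uniform.

A *planted word* is drawn as follows. Choose $x\in\mathbb F_q^n$ and $w_p\in\mathcal C$ independently and uniformly, and set

$$c_p(i)=x(\sigma(p,i))-w_p(i).\tag{2}$$

Then replace each symbol by a uniform one, independently with probability $1/8$.

Now let $t$ players share $N$ words $c^1,\dots,c^N$, with player $j$ holding group $j$ of every word. In the *null case*, the words are independent and uniform. In the *planted case*, the word with a uniformly chosen index $\ell^\star$ is planted instead. The players communicate on a public blackboard.

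**Proposition 2** *(The Planted Word Is Hidden). If $\delta n\ge1000t^3$, there is a wiring with the following property. For every deterministic protocol that uses at most $\delta nN/(200t^2)$ bits, the transcript distributions in the two cases are within total variation $1/5$.*

The proof is in Appendix A.1. Fix such a wiring.

**The environments.** Set $m=\lfloor S/(12tq^{r+2})\rfloor$ and $d'=\lceil\log_Aq^2\rceil$. Let

$$N=\min\{A^{k-1-d'},\lfloor SA/(16t)\rfloor\}\ \text{ for (a)},\qquad N=\lfloor SA/(16t)\rfloor\ \text{ for (b)}.$$

The outputs $[n]\times\mathbb F_q$ are absorbing, and $U$ denotes the uniform distribution on them. There is an *editing selector* for every pair $(p,y)\in\mathbb Z_M\times\mathbb F_q^r$, and a *storage selector* for every group $j$. Selectors of the same kind have the same shape.

Under every action, the root moves to a uniform storage selector. Option $\ell\in[N]$ of storage selector $j$ draws a uniform block $p$ of group $j$ and enters the editing selector $(p,c_p^\ell)$. No other rows depend on the words. The two parts differ in how editing works.

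- For (a), the options of $(p,y)$ are the codewords $w\in\mathcal C$. Option $w$ leads to the output $(\sigma(p,i),\,y(i)+w(i))$ with $i$ uniform.
- For (b), option $w\in\mathcal C$ leads to the editing selector $(p+1,y+w)$ if $p=0$, and to $(p+1,y)$ otherwise. An additional option *exit* leads to $(\sigma(p,i),y(i))$ with $i$ uniform. Every step from the root or a selector is also replaced, with probability $1/(4S)$, by a *leak* to an output drawn from $U$.

By Lemma 1, storage uses at most $t+S/4$ states and editing uses at most $3Mq^{r+2}\le S/4$. There are $nq\le S/4$ outputs. Everything fits when $K$ is large.

In (a), taking $K\ge q^2$ gives $d'\le k-2$. The choice of $N$ then ensures that an output is reached within $k$ steps.

**Proposition 3** *(Empowerment Gap). Assume $\delta n\ge1000t^3$. Let $\Gamma=\binom{t+q-1}{q-1}$ and*

$$\lambda_0=\frac{2\log q}{r}+\frac{\log\Gamma}{t}+\frac{\log(100NM)}{n}.$$

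*Consider $F_k(\mathrm{root})$ in (a) and $E_k(\mathrm{root})$ in (b). With probability at least $0.99$ in each case, this quantity is at most $\lambda_0+\omega(1/S)$ in the null case, and at least $\frac12\log q-\log2$ in the planted case.*

**Proof.** For a word $c$, let $\mu(c)$ be the distribution of $(\sigma(p,i),c_p(i))$ for a uniform slot.

*Null case.* Each $v\in[n]$ is wired to exactly $t$ slots. Let $\hat\mu_v$ be the empirical distribution of their symbols. Then

$$D(\mu(c)\|U)=\frac1n\sum_vD(\hat\mu_v\|\mathrm{Unif}(\mathbb F_q)).$$

For uniform $c$, the $\hat\mu_v$ are independent. Each has $\Gamma$ possible values and takes a value $\nu$ with probability at most $e^{-tD(\nu\|\mathrm{Unif})}$, by the method of types [6]. Markov's inequality gives

$$\Pr\big[D(\mu(c)\|U)>\lambda_0\big]\le\Gamma^ne^{-nt\lambda_0}.\tag{3}$$

A *recipe* builds a word by taking each group $j$ from some $c^{\ell_j}$, adding a codeword to each block, and shifting the blocks cyclically. There are $N^tq^{2M}M$ recipes, and each fixed recipe yields a uniform word. By (3) and $M=nt/r$, all recipes satisfy $D(\mu\|U)\le\lambda_0$, except with probability at most $N^tM/(100NM)^t\le0.01$.

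In (a), a deterministic policy picks one $\ell_j$ per group and one codeword per block. Its output distribution is $\mu$ of a recipe, so Proposition 1(a) applies with $Q=U$.

In (b), an action sequence picks the same options in every branch that has not leaked. Suppose it completes an exit after $u$ codeword options. Then the block that started at $p$ exits at $p+u$, with a sum of codewords added. The output distribution is a mixture of $U$ and $\mu$ of a recipe, so its divergence from $U$ is at most $\lambda_0$.

If the sequence completes no exit, its final distribution is within $(1-\frac1{4S})^k\le1/S$ of $U$. Replace these distributions by $U$ and apply Proposition 1(a) and (c).

*Planted case.* By Hoeffding's inequality, at most a quarter of the symbols were redrawn, except with probability $e^{-tn/32}\le0.01$. To send $z\in\mathbb F_q$, select $\ell^\star$ and add $w_p+z\mathbf 1$ to block $p$. Every slot that was not redrawn then yields an output $(v,x(v)+z)$, from which $z$ can be read.

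In (a), this is a stationary policy. In (b), the agent makes the additions during one revolution of $M$ options and then exits. This takes at most $S$ steps, because there are at least $M+1$ editing selectors and the depth of a selector is at most its size. A leak thus occurs with probability at most $1/4$. In both parts the decoding error is at most $1/2$, and Proposition 1(b) applies. $\square$

**Completing the Proof of Theorem 3.** For error $\Delta$, choose a prime $q\in[e^{8\Delta+13},3e^{8\Delta+13}]$, and set $r=8$ and $t=q$. Then $\Gamma\le4^t$.

Let $K$ be a sufficiently large fixed power of $q$. The condition $S\ge K\log(SA)$ ensures that $\delta n\ge1000t^3$ and $\log(100NM)/n+\omega(1/S)\le1$. The thresholds in Proposition 3 then differ by at least

$$\tfrac14\log q-\log8-1>2\Delta+\tfrac16.\tag{4}$$

For thresholds $\epsilon$ and $L$, instead set $r=q$ and $t=q^2$, and use $\Gamma\le(t+1)^q$. Take $q$ so large that $\frac12\log q-\log2\ge L$ and the first two terms of $\lambda_0$ sum to at most $\epsilon/2$. Then take $K$ large enough to bound the remaining terms by $\epsilon/2$.

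In either setting, a principle of width $b$ yields a protocol with $tb$ bits. Player $j$ knows every row reachable from storage selector $j$ and announces the value of its entry state. The root's estimate follows from these values.

Thresholding the estimate accepts with probability at least $0.66$ in the planted case and at most $0.34$ in the null case. Some fixed seed retains a difference of at least $0.32$, so Proposition 2 forces

$$b>\frac{\delta nN}{200t^3}.$$

Finally, $n\ge S/(24tq^{r+2})$ and $A^{k-1-d'}\ge A^{k-2}/q^2$. Enlarging $K$ by a factor polynomial in $t$ and $q^r$ gives the stated bounds. $\square$

**Remark.** *Accumulating $k$-step information over consecutive periods, as Equation (1) does for $k=1$, does not avoid Theorems 2 and 3(a). In those examples the agent is absorbed during the first period, so all later terms vanish.*

### 4.4 Where Randomization Helps

Part (b) of Theorem 3 fails for short horizons.

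**Theorem 4** *(Short Open-Loop Horizons). Let $k\ge2$.*

*(a) $E_k$ has a randomized Bellman principle with error $\log\log S+4$ and width $A^{k-1}\operatorname{poly}(k,\log S,\log A)$.*

*(b) Let $\Delta>0$ and $q=\lceil e^{4\Delta+1}\rceil$. If $A^{k-1}\ge q$ and $S\ge16q$, every randomized principle for $E_k$ with error $\Delta$ has width $\Omega(\min\{A^{k-1},SA\}/q)$.*

The proof is in Appendix A.2. The value stores a short linear sketch for each action sequence. The sketches yield correlated samples of the final state, and these determine the capacity to the stated accuracy.

**Remark.** *For rewards, it is the closed-loop problem that has a scalar Bellman equation. For empowerment, feedback can make the values much larger. At $k=3$, $A=S^{c}$ with fixed $0<c<1$, and error $\log\log S+4$, open-loop width $\tilde O(A^2)$ suffices, while closed-loop width $\tilde\Omega(SA)$ is necessary.*

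### 4.5 Relation to Existing Results

- Scalar Bellman equations are known for information quantities that add up over time: cumulative empowerment [1], directed information [8] and plasticity [9]. We know of no earlier lower bound on the size of values for multi-step empowerment.
- Distributional reinforcement learning has characterizations of the return statistics that admit exact recursions [10, 11]. Our bounds concern approximate recursions with arbitrary encodings.
- Planted words of the form (2) come from work on constraint satisfaction, where pairwise independence and expansion give locally uniform distributions [12]. Linear communication bounds for related games appear in [13, 14]. These are the closest predecessors of the case $N=1$ of Proposition 2. There the players hold the constraint hypergraph privately. Our wiring is public, which lets $\Theta(SA)$ words share $O(S)$ editing states and makes the bound quadratic in $S$.
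- Lemma 3 below adapts the theorem of Haramaty, Lee and Viola that bounded independence plus noise fools products [15]. The passage from one word to $N$ words uses the direct-sum idea of [16] and the link between discrepancy and information in [17].
- Theorem 4(a) combines the Poisson functional representation [18] with sampling by exponential scaling [19] and the Count-Min sketch [20].

## 5 Consequences for Other Methods

Recent methods [4, 5] replace the horizon $k$ by a geometric random time with parameter $1-\gamma$. Write $F_\gamma$ for the resulting closed-loop capacity.

**Corollary 1** *(Discounted Empowerment). For every $\Delta>0$ there is $K=e^{O(1+\Delta)}$ with the following property. If $S\ge K\log(SA)$ and $1/(1-\gamma)\ge K\log^2S$, every randomized Bellman principle for $F_\gamma$ with error $\Delta$ has width at least $S^2A/K$.*

**Proof.** Use environment (a) with $N=\lfloor SA/(16t)\rfloor$. It is absorbed after $k_0=O(\log S)$ steps. For every policy, the distribution at the geometric time is within $(1-\gamma)k_0$ of the distribution at time $k_0$. By Proposition 1(c), the capacities differ by $O(K^{-1/2})$. The slack in (4) absorbs this difference. $\square$

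Proposition 2 allows interaction, so it also limits algorithms that have no per-state values at all.

**Corollary 2** *(Sweeps and Memory). Suppose a randomized algorithm sweeps $i$ times through the table in the order of the state indices, and retains $b$ bits when passing from one state to the next. If it estimates the empowerment of a given state to within $\Delta$ with probability $2/3$, then the lower bounds of Theorem 3 hold for the product $ib$.*

**Proof.** Number the storage selectors consecutively and last. Each player simulates the algorithm on its own selector and announces the memory. Player 1 also simulates the public rows. This protocol uses $tib$ bits, and the proof of Theorem 3 applies. $\square$

The value iteration of [1] retains only $2S$ numbers between states. With $\tilde O(S)$ bits of memory, closed-loop empowerment at horizon $k\ge3+\log_AS$ requires $\tilde\Omega(SA)$ sweeps.

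## 6 Conclusion

The Bellman principle of [1] has no compact extension to multi-step empowerment in general stochastic environments. At logarithmic horizons, one value must be essentially as large as the transition table. The exception is randomized open-loop evaluation, for which we also found the optimal width at short horizons.

These are worst-case bounds, and the constants in Theorem 3 are large. The width bounds do not cover methods whose values are also indexed by the starting state, as in [4], or backups that are handed the $k$-step kernel. We have not determined the randomized width of $F_k$ for $k<3+\log_AS$, or that of $E_k$ between the horizons of Theorems 4 and 3(b).

## A Theoretical Analysis

### A.1 Proof of Proposition 2

Let $\nu_0$ be the distribution of the word (2) before any symbols are redrawn, and let $\nu$ be the planted distribution. Write $c|_j$ for group $j$ of a word. Each $c|_j$ is uniform under $\nu_0$, because $\sigma$ is a bijection on the group.

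**Lemma 2** *(Bounded Independence). There is a wiring for which the symbols in any set of at most $\delta n$ slots are independent and uniform under $\nu_0$.*

**Proof.** Call a nonempty set of slots a *core* if it meets each block zero or at least three times, and each fiber $\sigma^{-1}(v)$ zero or at least two times. A core of size $u$ lies in at most $u/3$ blocks and at most $u/2$ fibers.

Choose the $t$ bijections independently and uniformly, and let $u\le\delta n$. There are at most $(3etn/u)^{u/3}$ ways to choose $\lfloor u/3\rfloor$ blocks, and at most $r^u$ ways to choose $u$ slots within them. There are at most $(2en/u)^{u/2}$ ways to choose $\lfloor u/2\rfloor$ elements of $[n]$. The chosen slots are all wired into these elements with probability at most $(u/(2n))^u$. A core of size $u$ therefore exists with probability at most

$$\big(3r\,t^{1/3}(u/n)^{1/6}\big)^u\le3^{-u}.$$

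These probabilities sum to less than one. Fix a wiring with no core of size at most $\delta n$.

Every nonempty set of at most $\delta n$ slots now meets some fiber exactly once, or some block once or twice. In the first case, $x(v)$ makes that symbol uniform and independent of the others in the set. In the second case, $w_p$ does the same for those one or two symbols. Remove them and use induction. $\square$

**Lemma 3** *(Products). For this wiring and any functions $f_1,\dots,f_t:\mathbb F_q^n\to[0,\Lambda]$,*

$$\Big|\mathbb E_\nu\prod_jf_j(c|_j)-\prod_j\mathbb Ef_j\Big|\le t\Lambda^te^{-\delta n/(16t)},$$

*where unmarked expectations use the uniform distribution.*

**Proof.** Let $g_j$ be $f_j$ averaged over the redrawing of symbols. Then $0\le g_j\le\Lambda$ and $\mathbb E_\nu\prod f_j=\mathbb E_{\nu_0}\prod g_j$. The averaging multiplies a Fourier character supported on $u$ coordinates by $(7/8)^u$.

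Write $g_j=g_j^{\rm lo}+g_j^{\rm hi}$, where $g_j^{\rm lo}$ collects the characters supported on at most $\delta n/(2t)$ coordinates. Both parts are real, and Parseval's identity gives

$$\|g_j^{\rm lo}\|_2\le\Lambda,\qquad\|g_j^{\rm hi}\|_2\le\Lambda e^{-\delta n/(16t)}.$$

Any product of distinct low parts, and its square, contains only characters supported on at most $\delta n$ slots. By Lemma 2, these functions have the same mean under $\nu_0$ as under the uniform distribution. In particular,

$$\mathbb E_{\nu_0}\prod_jg_j^{\rm lo}=\prod_j\mathbb Ef_j,\qquad\mathbb E_{\nu_0}\Big(\prod_{j'<j}g_{j'}^{\rm lo}\Big)^2\le\Lambda^{2(j-1)}.$$

Now expand

$$\prod_jg_j-\prod_jg_j^{\rm lo}=\sum_j\Big(\prod_{j'<j}g_{j'}^{\rm lo}\Big)\,g_j^{\rm hi}\,\Big(\prod_{j'>j}g_{j'}\Big).$$

Bound the last factor by $\Lambda^{t-j}$, and apply Cauchy–Schwarz under $\nu_0$ to the other two. Since $c|_j$ is uniform, each term has absolute expectation at most $\Lambda^te^{-\delta n/(16t)}$. $\square$

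**Proof of Proposition 2.** Let the protocol use at most $B$ bits, and let $P_0$ and $P_1$ be its null and planted transcript distributions. The inputs that produce a transcript $\tau$ form a product set $R_1\times\dots\times R_t$. Consider any $\tau$ for which this set is nonempty.

Let $f_{j,\ell}$ be the density, relative to the uniform distribution, of the $\ell$-th component of a uniform element of $R_j$. Conditioning on $\ell^\star$ and the planted word gives

$$\frac{P_1(\tau)}{P_0(\tau)}=\frac1N\sum_\ell\mathbb E_\nu\prod_jf_{j,\ell}(c|_j).\tag{5}$$

Put $D_{j,\ell}=\mathbb E[f_{j,\ell}\log f_{j,\ell}]$. Subadditivity of entropy gives $\sum_{j,\ell}D_{j,\ell}\le\log(1/P_0(\tau))$.

Set $\log\Lambda=\delta n/(32t^2)$. Since $f\log f\ge-1$,

$$\mathbb E\big[f_{j,\ell}\,\mathbf 1\{f_{j,\ell}>\Lambda\}\big]\le\frac{D_{j,\ell}+1}{\log\Lambda}.$$

Replace each $f_{j,\ell}$ in (5) by $f_{j,\ell}\mathbf 1\{f_{j,\ell}\le\Lambda\}$, which can only decrease the right-hand side. Apply Lemma 3 and the inequality $\prod_j(1-a_j)\ge1-\sum_ja_j$ for $a_j\in[0,1]$. This yields

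$$1-\frac{P_1(\tau)}{P_0(\tau)}\le\frac{N^{-1}\log(1/P_0(\tau))+t}{\log\Lambda}+te^{-\delta n/(32t)}.$$

The right-hand side is nonnegative, and the transcript has entropy at most $B$. Averaging over $P_0$ therefore bounds the total variation by

$$\frac{32t^2(B/N+t)}{\delta n}+te^{-\delta n/(32t)}\le0.16+0.032+te^{-31t^2}<\frac15.\qquad\square$$

### A.2 Proof of Theorem 4

**Part (a).** Put $\xi=1/(10\log S)$. We describe one copy of the sketch and then combine independent copies.

*Correlated samples.* The seed contains independent standard exponential variables $Z_x$, $x\in\mathcal S$. For a distribution $p$, let $T=\min_xZ_x/p_x$, and let $g(p)$ be the minimizer. Then $g(p)$ has distribution $p$, and $T$ is an independent standard exponential. Given both, the variables $Z_x-Tp_x$ for $x\ne g(p)$ are independent standard exponentials.

*A linear sketch.* Let $y_x=p_x/\max\{Z_x,\xi/S\}$. Each of the following events fails with probability at most $\xi$:

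- $T\le1/\xi$;
- every other ratio $Z_x/p_x$ is at least $T+\xi$;
- every $Z_x$ is at least $\xi/S$;
- $\|y\|_1\le(2+\log(S/\xi))/\xi$.

The last uses $\mathbb E\|y\|_1\le2+\log(S/\xi)$. When the first three hold, $y_{g(p)}$ exceeds every other coordinate by at least $1/T-1/(T+\xi)\ge\xi^3/2$.

The Count-Min sketch [20] is a random $0/1$ matrix $G$ with $O(\zeta^{-1}\log(S/\xi))$ rows. For any fixed $y\ge0$, with probability at least $1-\xi$, every $y_x$ is within $\zeta\|y\|_1$ of the minimum of certain specified entries of $Gy$.

Take $\zeta=\xi^4/(10(2+\log(S/\xi)))$ and define $\phi(p)=Gy$. This map is linear in $p$ and has polylogarithmically many entries, each in $[0,S/\xi]$. Suppose each entry is known to within $\xi^3/10$. Then the largest estimated coordinate is $g(p)$, except with probability $5\xi=1/(2\log S)$.

*The recursion.* At stage $i\le k-1$, state $s$ stores the sketch $\phi_i(s,u)$ of its $i$-step distribution for every $u\in\mathcal A^i$. Linearity gives the backup

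$$\phi_{i+1}(s,au)=\sum_{s'}\mathcal P(s'|s,a)\,\phi_i(s',u).$$

Rounding the stored entries to multiples of $\xi^3/(10k)$ keeps the accumulated error below $\xi^3/10$. Use $R=\lceil\log^2S\cdot\log(6A^k)\rceil$ independent copies. The width is as claimed.

*The estimate.* Let $W$ be the $k$-step channel at $s$, with capacity $C$. From the last backup, decode a state $\tilde g_\rho(u)$ for each $u\in\mathcal A^k$ and each copy $\rho$. Return the capacity $\hat E$ of the channel $u\mapsto(\rho,\tilde g_\rho(u))$ with $\rho$ uniform. For a random input $\mathbf u$ with distribution $\pi$, this is

$$\hat E=\max_\pi\frac1R\sum_\rho H\big(\tilde g_\rho(\mathbf u)\big).$$

To bound $\hat E$ from below, let $\pi$ achieve the capacity of $W$, and put $X=g(W_{\mathbf u})$. Since $\mathbf u$ and $Z$ are independent,

$$H(X|Z)=I(\mathbf u;X,Z)\ge I(\mathbf u;X)=C.$$

By Fano's inequality, replacing $g$ by $\tilde g$ loses at most $\log2+\frac12$ in expectation. Each summand thus has mean at least $C-2$.

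To bound $\hat E$ from above, let $Q$ attain the minimum in Proposition 1(a) for $W$. In each copy, rank the states by increasing $Z_x/Q_x$. Apply Proposition 1(a) to the sampled channel, with a reference distribution proportional to the reciprocal rank in each copy:

$$\hat E\le\log(1+\log S)+\max_u\frac1R\sum_\rho\log\operatorname{rank}_\rho(\tilde g_\rho(u)).\tag{6}$$

Fix $p=W_u$. Given $g(p)=x$ and $T$, another state $x'$ precedes $x$ with probability at most $Tp_xQ_{x'}/Q_x$. Hence $\mathbb E[\operatorname{rank}(x)\mid g(p)=x]\le1+p_x/Q_x$, and

$$\mathbb E\log\operatorname{rank}(g(p))\le\sum_xp_x\log(1+p_x/Q_x)\le D(p\|Q)+1\le C+1.$$

Decoding errors add at most $1/2$. Each summand in (6) therefore has mean at most $C+2$.

All summands lie in $[0,\log S]$ and are independent across copies. By Hoeffding's inequality and a union bound, with probability at least $2/3$ none of these $A^k+1$ averages deviates by more than $1$ in the unfavorable direction. Then

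$$C-3\le\hat E\le C+3+\log(1+\log S)\le C+4+\log\log S.$$

**Part (b).** Let $N=\lfloor\min\{A^{k-1},SA/32\}/q\rfloor$, and let two players hold sets $X_1,X_2\subseteq[N]$. The root moves uniformly to one of two selectors of identical shape. In selector $j$, option $(\ell,z)\in[N]\times[q]$ leads to the absorbing output $z$ if $\ell\in X_j$, and to a uniform output in $[q]$ otherwise. This uses at most $3+S/4+q\le S$ states and at most $k$ steps.

If the sets intersect, then $E_k(\text{root})=\log q$. If they are disjoint, convexity of divergence and Proposition 1(a) give $E_k(\text{root})\le\frac12\log q$. The gap exceeds $2\Delta$, so the two entry values decide disjointness. Set disjointness on $[N]$ requires $\Omega(N)$ bits of public-coin communication at success probability $2/3$ [21]. Hence $b=\Omega(N)$. $\square$
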